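# Learning from experts and data: the minimax regret for every ordinal expert model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a distribution on $K$ symbols from $n$ observations and an expert model that may be wrong. The model is a family $\mathcal A$ of sets of symbols, such as the level sets of an expert's guess. The benchmark is an oracle that knows the true distribution and may combine model and counts by any rule that respects the model among symbols of equal count. For every $\mathcal A$, we show that the minimax Kullback–Leibler regret against this oracle is, up to powers of $\log(nK)$,
$$\max_{m\ge1}\ \min\{V(m)/n,\ 1/m^2\},$$
where $V(m)$ is the size of the largest union of $m$ sets shattered by $\mathcal A$. For a single expert this is $\min\{K/n,n^{-2/3}\}$, the rate known for competitive estimation with no expert. The same estimator also competes with an oracle that chooses its rule after seeing the sample. It runs in polynomial time when the model is a partial order.

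## 1 Introduction

This paper concerns the estimation of a distribution $p^\star$ on $[K]=\{1,\dots,K\}$ from an i.i.d. sample of size $n$ and some expert knowledge. Besson, Le Pennec and Allassonnière [1] met the problem while building a symptom checker. There a symbol is a combination of $J$ symptoms, so $K$ can be $2^J$, and experts provide a maximum entropy guess $p^{\rm expert}$. Their estimator is a barycenter of $p^{\rm expert}$ and the empirical distribution $p_n^{\rm emp}$. They bound its $L^1$ error by twice the smaller of the expert's error and a confidence radius for $p_n^{\rm emp}$. In simulations the mixture can beat both sources.

A single weight is a narrow way to use an expert. The expert may rank the symbols well but give wrong numbers, or may be reliable for rare symbols only. In Section 4.3 we give an example where every barycenter is inconsistent, although expert and data together determine $p^\star$ accurately. This suggests a more demanding question. *How close can one come to the best way of combining expert and data for the unknown $p^\star$?*

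We answer it, up to logarithmic factors, for every expert model of ordinal type. The loss is $\mathrm{KL}(p^\star\|\hat p)$, which measures prediction error and is the direction left open in [1]. Our oracle inequalities have leading constant one, hold at fixed sample size, and assume nothing about $p^\star$.

Section 2 defines expert models, mixing rules and the estimator. Section 3 reviews the literature. Section 4 states the results, the main one being Theorem 4.2, and applies them to one expert, several experts, maximum entropy models and back-off language models. The proofs are in the appendices.

Throughout, $n,K\ge2$, and $c,C$ are positive absolute constants that may change from line to line.

## 2 Combining an expert model with the counts

### 2.1 Expert models as families of sets

An *expert model* is a family $\mathcal A$ of subsets of $[K]$ containing $\emptyset$ and $[K]$. Its members are the sets that the experts accept as candidates for "the most probable symbols". A function $g:[K]\to[0,\infty)$ is *admissible* if $\{g>s\}\in\mathcal A$ for every real $s$. A function on a subset $B$ is admissible if its upper level sets have the form $A\cap B$ with $A\in\mathcal A$.

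For one expert, $\mathcal A$ consists of the upper level sets of $p^{\rm expert}$. The admissible functions are then the nondecreasing functions of $p_i^{\rm expert}$.

A set is *shattered* if each of its subsets is its intersection with a member of $\mathcal A$. Let $V(m)$ be the largest size of a union of $m$ shattered sets, so that $d=V(1)\ge1$ is the VC dimension. Define
$$\rho_n=\max_{m\ge1}\ \min\Big\{\frac{V(m)}n,\ \frac1{m^2}\Big\}.$$
Since $V(m)\le\min\{md,K\}$, we have
$$1/n\le\rho_n\le\min\{1,\ K/n,\ (d/n)^{2/3}\}.\tag{1}$$

### 2.2 Mixing rules and regret

Let $N_i$ be the number of occurrences of $i$ in the sample. A *rule* is a sequence $f=(f_t)_{t\ge0}$ of admissible functions. It produces the estimate
$$p^f_i=\frac{f_{N_i}(i)}{\sum_j f_{N_j}(j)},$$
whose loss is taken to be infinite if the denominator vanishes.

No relation is imposed between the functions $f_t$. For one expert, the rules include linear and geometric barycenters, Dirichlet posterior means centered at the expert, and all monotone recalibrations of the expert, chosen separately for each count.

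The minimax regret is
$$\mathrm{Reg}_n(\mathcal A)=\inf_{\tilde p}\sup_{p^\star}\Big\{\mathbb E\,\mathrm{KL}(p^\star\|\tilde p)-\inf_f\mathbb E\,\mathrm{KL}(p^\star\|p^f)\Big\},$$
where $\tilde p$ ranges over possibly randomized estimators. The *hindsight regret* $\overline{\mathrm{Reg}}_n(\mathcal A)$ is defined in the same way with $\inf_f$ inside the expectation.

### 2.3 The estimator

Fix $\delta\in(0,1)$ and put $L=10\log(nK/\delta)$. We estimate the numbers $np_i^\star$ and then normalize.

**Step 1: set some symbols aside.** Remove from $[K]$ a largest shattered set, then a largest shattered subset of what remains, and so on. Let $E_j$ be the union of the first $j$ removed sets, some of which may be empty. Let $m$ be the least integer with $m^2|E_m|\ge n$. Put $E=E_m$ and $B=[K]\setminus E$.

**Step 2: list the candidates.** The *grid* is $\{e^{j/m}:j\in\mathbb Z\}$. For each integer $0\le t\le m^2$, let $I_t$ be the smallest closed interval with endpoints on the grid that contains
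$$\{a\ge1/K:\ |\sqrt a-\sqrt t|\le\sqrt L\}.$$
Let $\mathcal G_t$ be the set of admissible functions on $B$ whose values are grid points of $I_t$.

**Step 3: weight the neighboring counts.** For $t<256L^2$, put $w_t(k)=\mathbf 1\{k=t\}$. For larger $t$, put
$$\beta=8\sqrt{L/t},\qquad\omega=\frac{16L}{\sqrt t},\qquad\gamma(u)=\frac{\sin\omega u}{\pi u}\,e^{-\beta^2u^2/2},\qquad r_j=\frac{(t+j)!}{t!\,t^j}.$$
Then set $w_t(t+j)=r_j\gamma(j)$ for integers $|j|\le\sqrt t$, and $w_t=0$ elsewhere.

**Step 4: fit twice and take a midpoint.** Write $a\diamond b=(\sqrt a+\sqrt b)^2/4$, applied pointwise to functions. For a functional $Q$, write
$$D_Q(g,g')=\tfrac12Q(g)+\tfrac12Q(g')-Q(g\diamond g').$$
Give the symbols independent uniform colors $\sigma_i\in\{1,2\}$. For each $t\le m^2$ and each color $h$, define
$$\hat R^h_t(g)=2\sum_{i\in B,\ \sigma_i\ne h}\big[w_t(N_i)g(i)-N_iw_t(N_i-1)\log g(i)\big].$$
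Breaking ties in a fixed way, choose
$$g_1\in\arg\min_{g\in\mathcal G_t}\hat R^h_t(g),\qquad g_2\in\arg\min_{g\in\mathcal G_t}\big\{\hat R^h_t(g)-D_{\hat R^h_t}(g,g_1)\big\},$$
and put $\hat g^h_t=g_1\diamond g_2$.

**Step 5: output.** Let $\hat a_i=\hat g^{\sigma_i}_{N_i}(i)$ if $i\in B$ and $N_i\le m^2$, and $\hat a_i=N_i+1$ otherwise. The estimator is $\hat p=\hat a/\sum_j\hat a_j$.

The rate can be read off this construction if we ignore logarithms and multiply the loss by $n$. Let $d_B$ be the size of the largest shattered subset of $B$. A member of $\mathcal G_t$ takes about $md_B/\sqrt t$ bits to describe, and the weights of Step 3 make each bit cost about $1/\sqrt t$. Summing over $t$ gives about $md_B\le|E|\le V(m)$. Rounding and large counts add $n/m^2$.

## 3 Related works

### 3.1 Barycenters and other uses of side information

Besides [1], the closest work on the same question is by Balasundaram and Thangaraj [2]. Under squared error, they study interpolation with a guess of known accuracy, and Good–Turing estimation on a known partition into two groups. Grouping symbols by a second predictor before applying Good–Turing goes back to Church and Gale [3]. Falahatgar et al. [4] began a competitive analysis of back-off smoothing. Our benchmark contains all rules compatible with a given model, and we obtain upper and lower bounds for every model.

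### 3.2 Competitive estimation without experts

The case $\mathcal A=\{\emptyset,[K]\}$ belongs to the framework of Orlitsky and Suresh [5], from which we take the idea of comparing with constrained oracles. The hindsight oracle is then their natural oracle, with regret of order $n^{-1/2}$ for large $K$, up to logarithms [5, 6].

Han, Niles-Weed, Shen and Wu [7] obtained the regret $\min\{K/n,n^{-2/3}\}\log^{14}(nK)$ against the separable and permutation-invariant oracles under Poisson sampling. They list back-off and fixed sample size among the open directions. None of these oracles can distinguish two symbols with the same count. Our fixed-rule oracle extends the separable one. We make no new claim about the permutation-invariant oracle.

### 3.3 Empirical Bayes

The objective in Step 4 rests on the Poisson identity behind Robbins' estimator and Hudson's unbiased risk estimate [8]. Such estimates are minimized over rules depending on the count alone in [9, 10]. Smoothing across counts appears in [6] and in Yi and You [11], and Fourier kernels for empirical Bayes appear in Zhang [12]. Ignatiadis and Wager [13] use covariates and cross-fitting under a Gaussian hierarchical model. Here no model links $p^\star$ to the expert, and the smoothed risk must be controlled uniformly over a nonconvex class.

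### 3.4 Aggregation and order constraints

Step 4 is a variant of Audibert's star algorithm [14] and of greedy Q-aggregation [15]. Antichains give lower bounds for isotonic regression in [16], and shattered sets play that role here. When $\mathcal A$ consists of the up-sets of a partial order, the shattered sets are the antichains, and the $V(m)$ are the Greene–Kleitman numbers [17].

## 4 Theoretical properties of the estimator

### 4.1 Competing with the best rule

The first result compares the losses on the observed sample.

**Theorem 4.1.** *Let $p^\star$ be any distribution and $\mathcal F$ any nonempty finite set of rules, which may depend on $p^\star$ but not on the sample. With probability at least $1-\delta$,*
$$\mathrm{KL}(p^\star\|\hat p)\le\min_{f\in\mathcal F}\mathrm{KL}(p^\star\|p^f)+CL^6\rho_n+\frac{CL^2\log|\mathcal F|}n.$$

*Proof.* See Appendix A.4.

The estimator does not know $\mathcal F$, so $\mathcal F$ may consist of a nearly best rule for $p^\star$. The resulting rate cannot be improved for any model, apart from logarithms.

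**Theorem 4.2.** *Take $\delta=1/n$ and suppose $n\ge400L$. For every expert model $\mathcal A$,*
$$\frac cL\,\rho_n\le\mathrm{Reg}_n(\mathcal A)\le CL^6\rho_n,$$
*and $\hat p$ attains the upper bound.*

*Proof.* See Appendices A.4 and B.2.

**Proposition 4.3.** *If $\mathcal A$ is the family of up-sets of a given preorder, then $\hat p$ can be computed with a number of real operations polynomial in $n$, $K$ and $\log(1/\delta)$.*

*Proof.* See Appendix C.

### 4.2 Competing with a rule chosen in hindsight

The next result covers every estimator, however it uses the data, whose output is admissible on each set of symbols of equal count.

**Theorem 4.4.** *For every $\mathcal A$ and $p^\star$, with probability at least $1-\delta$,*
$$\mathrm{KL}(p^\star\|\hat p)\le\inf_f\mathrm{KL}(p^\star\|p^f)+CL^6\sqrt{d/n}.$$
*Conversely, take $\delta=1/n$, $K\ge n$, and an integer $d$ with $L\le d\le n/(1296L)$. Some model of VC dimension $d$ has $\overline{\mathrm{Reg}}_n(\mathcal A)\ge c\sqrt{d/(nL)}$.*

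*Proof.* See Appendices A.5 and B.3.

### 4.3 Some applications

**One expert.** Here $V(m)=\min\{m,K\}$, exactly as with no expert, and $\rho_n\asymp\min\{K/n,n^{-2/3}\}$. Giving the oracle an expert and the best way to use it therefore changes the minimax regret by logarithmic factors at most.

**Corollary 4.5.** *For one expert, with probability at least $1-\delta$,*
$$\mathrm{KL}(p^\star\|\hat p)\le\inf_{\alpha\in[0,1]}\mathrm{KL}\big(p^\star\,\|\,\alpha p^{\rm expert}+(1-\alpha)p^{\rm emp}_n\big)+CL^6\min\{K/n,n^{-2/3}\}.$$
*Moreover, there is a sequence of problems, with $\delta=1/n$, in which with probability tending to one the infimum is at least $1/8-o(1)$ while the left side is $O(n^{-2/3}\log^6n)$.*

*Proof.* See Appendix C.

**Two experts.** Given two rankings, put $i\preceq j$ when both rank $j$ at least as high as $i$. By Greene's theorem [18], $V(m)$ is the total length of the first $m$ columns of the Robinson–Schensted shape of the permutation relating the rankings.

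For independent uniform rankings, all chains and antichains have size at most $3\sqrt K$ with probability tending to one as $K\to\infty$. The symbols then split into at most $3\sqrt K$ antichains. Hence $V(m)\asymp\min\{m\sqrt K,K\}$ and $\rho_n\asymp\min\{1,K/n,K^{1/3}n^{-2/3}\}$.

**The VC dimension does not determine the rate.** Let $d\le n$ and $K\ge2n$. A union of $d$ unrelated chains of equal length has $\rho_n\asymp(d/n)^{2/3}$. A single chain topped by $d$ incomparable symbols has $V(m)=\min\{d+m-1,K\}$, so $\rho_n\asymp d/n+n^{-2/3}$. Both models have VC dimension $d$.

**Maximum entropy with unreliable marginals.** Let the alphabet be the set of allowed symptom combinations in $\{0,1\}^J$. A positive maximum entropy distribution with prescribed marginals is proportional to $e^{\langle\theta,x\rangle}$. Take for $\mathcal A$ the traces of half-spaces, so that $d\le J+1$. The oracle may now choose the marginals as well as the mixing rule, separately for each count. By (1), the regret is at most $C(J+\log n)^6(J/n)^{2/3}$. A sample of size polynomial in $J$ makes it small, although $K$ may be $2^J$.

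**Back-off.** Let the observations be i.i.d. pairs $(u,v)$ from a vocabulary of $W$ words. The Katz, Jelinek–Mercer and Kneser–Ney bigram estimates, multiplied by any estimate of the law of $u$, have the form $\phi_{u,N_{uv}}(q_v)$. Here each $\phi_{u,t}$ is nondecreasing and $q$ is a common back-off distribution.

Let $\mathcal A$ contain the sets obtained by ordering the words and choosing a top segment for each $u$. Then $|\mathcal A|\le W!\,(W+1)^W$, so $d\le2W\log_2(W+1)$. By Theorem 4.4, $\hat p$ is within $CL^7\sqrt{W/n}$ of all these estimates at once, even if $q$ and $\phi$ are chosen knowing both $p^\star$ and the sample.

## 5 Conclusion and perspectives

The cost of learning how to combine an ordinal expert model with data is governed by the sizes of unions of shattered sets. One estimator attains this cost for every model and also competes with rules chosen in hindsight.

Our bounds differ by a factor $L^7$, which is substantial for exponentially large alphabets. The constants are not tuned for practice, and we report no experiments. The hindsight regret is determined only in the worst case over models of given dimension. We also do not know a polynomial-time version of the estimator for half-spaces.

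## A Proofs of the upper bounds

### A.1 Preliminaries

Put $\lambda_i=np^\star_i$ and $\pi_t(\lambda)=e^{-\lambda}\lambda^t/t!$, and recall that $\pi_t(\lambda)\le(t+1)^{-1/2}$. Define
$$\ell(\lambda,a)=\lambda\log(\lambda/a)-\lambda+a\ge0,\qquad\varphi(\lambda,a)=a-\lambda\log a.$$
These differ by a function of $\lambda$ alone. If $a$ is a nonnegative vector with $\sum_i a_i=ne^u$, then
$$\sum_i\ell(\lambda_i,a_i)=n\,\mathrm{KL}\big(p^\star\,\|\,a/(ne^u)\big)+n(e^u-1-u).\tag{2}$$

We bound probabilities in the *Poisson model*, where the $N_i$ are independent Poisson variables with means $\lambda_i$. Conditioning on $\sum_iN_i=n$ gives the actual model and multiplies the probability of any event by at most $e\sqrt n$. In the Poisson model, Chernoff's bound and $\ell(x,\lambda)\ge(\sqrt x-\sqrt\lambda)^2$ show that
$$\Omega_0=\big\{|\sqrt{N_i}-\sqrt{\lambda_i}|\le\sqrt L\text{ for all }i\big\}$$
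fails with probability at most $2Ke^{-L}$.

We use Bernstein's inequality in the following form. Suppose the $X_i$ are independent, $|X_i|\le\kappa$, and $\sum_i\mathbb EX_i^2\le\kappa D$. Then, with probability at least $1-2e^{-s}$,
$$\Big|\sum_i(X_i-\mathbb EX_i)\Big|\le\sqrt{2\kappa Ds}+\tfrac43\kappa s\le\frac D{20}+12\kappa s.\tag{3}$$

**The choice of $m$.** Since $|E_j|\ge1$, we have $m^2\le4n$. In the actual model, therefore, $1/(eK)\le\hat a_i\le C(n+L)$, and always
$$\mathrm{KL}(p^\star\|\hat p)\le CL.\tag{4}$$
If $m=1$, then $d\ge n$ and $\rho_n=1$, so (4) proves all the upper bounds. Assume from now on that $m\ge2$. By minimality of $m$,
$$|E_{m-1}|/n\le\min\{V(m-1)/n,(m-1)^{-2}\}\le\rho_n.$$
The removed sets have nonincreasing sizes, all at least $d_B$. Hence
$$\max\{n/m^2,\ md_B\}\le|E|\le2n\rho_n.\tag{5}$$

**The number of candidates.** For $t<16L$, we have $I_t\subset[1/(eK),CL]$. For $16L\le t\le m^2$, put $\beta=8\sqrt{L/t}\le2$. Using $|\log(1+u)|\le2|u|$ for $|u|\le1/2$, and $1/m\le1/\sqrt t$, we get
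$$|\log(z/t)|\le\beta\quad\text{whenever }z\in I_t\text{ or }|\sqrt z-\sqrt t|\le2\sqrt L.\tag{6}$$
Let $M_t$ be the number of grid points in $I_t$. A member of $\mathcal G_t$ is determined by fewer than $M_t$ level sets. By Sauer's lemma there are at most $(K+1)^{d_B}$ choices for each. Thus
$$\log|\mathcal G_t|\le d_BLM_t,\qquad M_t\le\begin{cases}CmL,&t<16L,\\ Cm\sqrt{L/t},&16L\le t\le m^2.\end{cases}\tag{7}$$

**Lemma A.1.** *On $\Omega_0$ the following hold for every $i$.*

1. $\ell(\lambda_i,N_i+1)\le CL^2$.
2. *If $N_i=t\le m^2$ and $a'$ is the projection of $a\ge0$ onto $I_t$, then $\ell(\lambda_i,a')\le\ell(\lambda_i,a)+1/K$.*

*Proof.* The first claim follows from
$$\ell(\lambda,a)\le(\lambda-a)^2/a=(\sqrt\lambda-\sqrt a)^2\big(1+\sqrt{\lambda/a}\big)^2.$$
For the second, note that $\ell(\lambda,\cdot)$ decreases up to $\lambda$ and then increases with slope at most one. If $\lambda_i\ge1/K$, then $\lambda_i\in I_t$, so projection does not increase the loss. If $\lambda_i<1/K$, then $1/K\in I_t$. Projecting downward then decreases the loss, and projecting upward moves $a$ by at most $1/K$. ∎

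### A.2 Estimating the risk at a given count

Fix $t\le m^2$ and $a,b\in I_t$, and put $x=\log(a/b)$. Consider the affine functions
$$\Delta(\lambda)=\varphi(\lambda,a)-\varphi(\lambda,b)=a-b-\lambda x,$$
$$\Gamma(\lambda)=\tfrac12\varphi(\lambda,a)+\tfrac12\varphi(\lambda,b)-\varphi(\lambda,a\diamond b)=\tfrac14(\sqrt a-\sqrt b)^2+2\lambda\log\cosh(x/4).$$
For an affine function $\psi$ with slope $\psi'$, let
$$U\psi(k)=\psi(0)w_t(k)+\psi'\,k\,w_t(k-1).$$

**Lemma A.2.** *Let $\psi\in\{\Delta,\Gamma\}$, let $|\sqrt\lambda-\sqrt t|\le2\sqrt L$, and let $N$ be Poisson with mean $\lambda$. Then*
$$|\psi(\lambda)|\le CL^2,\qquad\psi(\lambda)^2\le CL^2\Gamma(\lambda).\tag{8}$$
*Moreover, with $\kappa_t=CL^3/\sqrt{t+1}$,*
$$\sup_k|U\psi(k)|\le\kappa_t,\quad\mathbb E[U\psi(N)^2]\le\kappa_t\pi_t(\lambda)\Gamma(\lambda),\quad|\mathbb EU\psi(N)-\pi_t(\lambda)\psi(\lambda)|\le\frac{\kappa_t}K.\tag{9}$$

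*Proof.* For both choices of $\psi$, we have $|\psi(0)|\le|a-b|$ and $|\psi'|\le|x|$. The identity $\mathbb E[Nw(N-1)]=\lambda\mathbb Ew(N)$ gives
$$\mathbb EU\psi(N)=\psi(\lambda)\,\mathbb Ew_t(N).\tag{10}$$
When $t<256L^2$, the bias is therefore zero, $L^2\le17L^3/\sqrt{t+1}$, and
$$|U\psi|\le|a-b|+(t+1)|x|,\qquad\mathbb E[U\psi(N)^2]\le\pi_t(\lambda)\big[(a-b)^2+(t+1)\lambda x^2\big].\tag{11}$$

*Counts $t<16L$.* Here $a,b,\lambda,|x|\le CL$. Since $\log\cosh u\ge cu^2/(1+|u|)$, we have $(a-b)^2+\lambda x^2\le CL\,\Gamma(\lambda)$. This gives (8), and with (11) it gives (9).

*Counts $t\ge16L$.* By (6) and the formula $\Delta(\lambda)=\int_{\log b}^{\log a}(e^u-\lambda)\,du$,
$$|x|\le2\beta,\qquad|a-b|\le Ct|x|,\qquad ctx^2\le\Gamma(\lambda)\le Ctx^2,\qquad|\psi(\lambda)|+|\psi(t)|\le C\sqrt{tL}\,|x|.\tag{12}$$
This gives (8). With (11) it also gives (9) when $t<256L^2$.

It remains to prove (9) for $t\ge256L^2$. Put $H=\lfloor\sqrt t\rfloor$ and $y=\log(\lambda/t)$, and let $\gamma_j=\gamma(j)\mathbf 1\{|j|\le H\}$. We have
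$$|y|\le\beta,\qquad\omega=2\beta\sqrt L\le1,\qquad\beta H\ge4\sqrt L,\qquad\beta^2H\le4,\qquad\sqrt t\le e^L.$$
For $|j|\le H+1$ we also have
$$r_j\le C,\qquad r_j\pi_{t+j}(\lambda)=\pi_t(\lambda)e^{jy},\qquad(t+j)r_{j-1}=tr_j.$$

*Bias.* These identities give $\mathbb Ew_t(N)=\pi_t(\lambda)\sum_j\gamma_je^{jy}$. Let $\phi$ be the $\mathcal N(0,\beta^2)$ density, extended to complex arguments. By Poisson summation,
$$\Theta(\theta):=\frac1{2\pi}\sum_{j\in\mathbb Z}e^{-\beta^2j^2/2+jy+\mathrm ij\theta}=\sum_{k\in\mathbb Z}\phi(\theta+2\pi k-\mathrm iy).$$
The integral of $\Theta$ over $[-\pi,\pi]$ is $1$, and its integral over $[-\omega,\omega]$ is $\sum_j\gamma(j)e^{jy}$. Since $|\phi(u-\mathrm iy)|\le e^{1/2}\phi(u)$ for real $u$,
$$\Big|\sum_{j\in\mathbb Z}\gamma(j)e^{jy}-1\Big|\le e^{1/2}\int_{|u|>\omega}\phi(u)\,du\le Ce^{-2L}.$$
The terms with $|j|>H$ contribute at most $\sum_{|j|>H}e^{-\beta^2j^2/4}\le C\sqrt t\,e^{-4L}$. Hence $|\sum_j\gamma_je^{jy}-1|\le Ce^{-L}$. The bias bound follows from (8) and (10).

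*Size and second moment.* We have
$$U\psi(t+j)=r_j\big[\psi(t)\gamma_j+t\psi'(\gamma_{j-1}-\gamma_j)\big].$$
Let $\varepsilon(u)=e^{-\beta^2u^2/4}/(1+\omega|u|)$. From the formula for $\gamma$ and $\beta\le\omega$, we get $|\gamma|\le C\omega\varepsilon$ and $|\gamma'|\le C\omega^2\varepsilon$. Within $[-H-1,H+1]$, the function $\varepsilon$ changes by a bounded factor over any unit interval. At the truncation points,
$$|\gamma(\pm H)|\le C\omega e^{-4L}\varepsilon(H)\le C\omega^2\varepsilon(H).$$
Therefore $|\gamma_{j-1}-\gamma_j|\le C\omega^2\varepsilon(j)$ for all $j$, and (12) yields
$$|U\psi(t+j)|\le C\big(\sqrt{tL}\,\omega+t\omega^2\big)|x|\,\varepsilon(j)\le CL^2|x|\,\varepsilon(j).$$
Since $|x|\le16\sqrt{L/t}$, this is at most $\kappa_t$. Finally, $\sum_j\varepsilon(j)^2e^{jy}\le C\sum_j(1+\omega|j|)^{-2}\le C/\omega$, so
$$\mathbb E[U\psi(N)^2]\le C\pi_t(\lambda)L^4x^2/\omega\le CL^3t^{-1/2}\pi_t(\lambda)\Gamma(\lambda).\qquad∎$$

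### A.3 Rounding a rule and comparing it with the fit

Rounding an arbitrary function to the grid has a first-order cost. The next lemma makes the cost second order by recalibrating first.

**Lemma A.3.** *Let $Q(g)=\sum_{i\in B}\mu_i\varphi(\lambda_i,g(i))$ with $\mu_i\ge0$, and let $g:B\to I_t$ be admissible. There are $\bar g:B\to I_t$ and $\tilde g\in\mathcal G_t$ such that*
$$Q(g)-Q(\bar g)\ge2D_Q(g,\bar g)\ge0,\qquad2D_Q(\tilde g,\bar g)\le Q(\tilde g)-Q(\bar g)\le\frac1{m^2}\sum_i\mu_i\lambda_i.$$

*Proof.* Let $\mathcal M$ be the set of nondecreasing transformations of $g$ with values in $I_t$. It is compact and closed under $\diamond$, and its members are admissible. Let $\bar g$ minimize $Q$ on $\mathcal M$, and let $\tilde g\in\mathcal M$ be $\bar g$ rounded up to the grid.

For $g'\in\mathcal M$, the inequality $Q(g'\diamond\bar g)\ge Q(\bar g)$ reads $Q(g')-Q(\bar g)\ge2D_Q(g',\bar g)$. Also $D_Q\ge0$, because $\Gamma\ge0$. This proves all but the last inequality.

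Rounding does not move the endpoints of $I_t$. An interior value $a$ of $\bar g$ can be perturbed in both directions within $\mathcal M$, so $\sum_{\bar g(i)=a}\mu_i(a-\lambda_i)=0$. Replacing $a$ by $ae^u$ with $0\le u\le1/m$ therefore changes $Q$ by $(e^u-1-u)\sum_{\bar g(i)=a}\mu_i\lambda_i$. Since $e^u-1-u\le m^{-2}$, summing over $a$ finishes the proof. ∎

Let $S_t=\{i\in B:|\sqrt{\lambda_i}-\sqrt t|\le2\sqrt L\}$, and define
$$R_t(g)=\sum_{i\in S_t}\pi_t(\lambda_i)\varphi(\lambda_i,g(i)),\qquad R^h_t(g)=2\sum_{i\in S_t,\ \sigma_i=h}\pi_t(\lambda_i)\varphi(\lambda_i,g(i)).$$
Put $\xi_t=C\kappa_td_BLM_t$ with $C$ large. By (7), $\sum_{t\le m^2}M_t/\sqrt{t+1}\le CmL^{3/2}$. With (5), this gives
$$\sum_{t\le m^2}\xi_t\le CL^6n\rho_n.\tag{13}$$

**Lemma A.4.** *In the Poisson model there is an event $\Omega_1\subset\Omega_0$, failing with probability at most $(2K+16m^2+16)e^{-L}$, on which the following holds. For all $t\le m^2$, $h\in\{1,2\}$ and $g\in\mathcal G_t$, with $g_1,g_2$ as in Step 4,*
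$$R^h_t(\hat g^h_t)-R^h_t(g)\le-\tfrac14\big[D_{R^h_t}(g,g_1)+D_{R^h_t}(g_2,g_1)\big]+7\xi_t.$$

*Proof.* We may assume $B\ne\emptyset$, so that $d_B\ge1$. Symbol $i$ contributes to $\hat R^h_t$ only if $|\sqrt{N_i}-\sqrt t|\le2\le\sqrt L$. On $\Omega_0$, therefore, $\hat R^h_t$ equals the same sum restricted to $S_t$. We use this restricted sum below.

Let $Q$ be $\hat R^h_t$ or $R^h_t$, and fix $g,g'\in\mathcal G_t$. Each of $Q(g)-Q(g')$ and $D_Q(g,g')$ is a sum of independent terms over $i\in S_t$. According to the choice of $Q$, the terms are
$$2\cdot\mathbf 1\{\sigma_i\ne h\}\,U\psi_i(N_i)\qquad\text{or}\qquad2\cdot\mathbf 1\{\sigma_i=h\}\,\pi_t(\lambda_i)\psi_i(\lambda_i),$$
where $\psi_i$ is $\Delta$ or $\Gamma$ for the pair $(g(i),g'(i))$.

By Lemma A.2 and $\pi_t\le(t+1)^{-1/2}$, the terms are bounded by $C\kappa_t$, and their second moments sum to at most $C\kappa_tD_{R_t}(g,g')$. The mean of the sum is within $\kappa_t$ of the corresponding quantity for $R_t$. Apply (3) with $s=L+2\log|\mathcal G_t|$ and take a union bound. Outside probability $16(m^2+1)e^{-L}$, for all $t,h,Q,g,g'$,
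$$\begin{aligned}|Q(g)-Q(g')-R_t(g)+R_t(g')|&\le\tfrac1{20}D_{R_t}(g,g')+\xi_t,\\|D_Q(g,g')-D_{R_t}(g,g')|&\le\tfrac1{20}D_{R_t}(g,g')+\xi_t.\end{aligned}\tag{14}$$
Let $\Omega_1$ be the intersection of this event with $\Omega_0$.

Write $\hat R=\hat R^h_t$ and $D=D_{R_t}(g,g_1)+D_{R_t}(g_2,g_1)\ge0$. The two minimizations and (14) give
$$\begin{aligned}\hat R(g_1\diamond g_2)&=\tfrac12\hat R(g_1)+\tfrac12\big[\hat R(g_2)-D_{\hat R}(g_2,g_1)\big]-\tfrac12D_{\hat R}(g_2,g_1)\\&\le\hat R(g)-\tfrac12D_{\hat R}(g,g_1)-\tfrac12D_{\hat R}(g_2,g_1)\\&\le\hat R(g)-\tfrac{19}{40}D+\xi_t.\end{aligned}$$
For every functional $Q$,
$$Q(g_1\diamond g_2)-Q(g)=[Q(g_1)-Q(g)]+\tfrac12[Q(g_2)-Q(g_1)]-D_Q(g_2,g_1).\tag{15}$$
By (14), passing from $\hat R$ to $R_t$ in (15) costs at most $\frac3{40}D+\frac52\xi_t$, and so does passing from $R_t$ to $R^h_t$. Thus
$$R^h_t(\hat g^h_t)-R^h_t(g)\le-\tfrac{13}{40}D+6\xi_t.$$
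The bracket in the statement is at most $\frac{21}{20}D+2\xi_t$, and the lemma follows. ∎

### A.4 The estimator competes with every fixed rule

*Proof of Theorem 4.1.* For a sequence $g=(g_t)_{t\le m^2}$ of functions $g_t:B\to I_t$, let
$$T(g)=\sum_{t\le m^2}\sum_{i\in S_t}\mathbf 1\{N_i=t\}\,\varphi(\lambda_i,g_t(i)).$$
Let $T^h(g)$ be twice the same sum restricted to color $h$, so that $T=(T^1+T^2)/2$.

*A deterministic sequence.* Fix $s>0$ and a deterministic sequence $g$ of admissible functions $g_t:B\to I_t$. Lemma A.3 with $Q=R_t$ gives deterministic sequences $\bar g$ and $\tilde g$.

The difference $T(\bar g)-T(g)$ is a sum over $i$ of independent terms, each involving at most one value of $t$. By (8), the terms are bounded by $CL^2$, and their second moments sum to at most $CL^2\sum_tD_{R_t}(g_t,\bar g_t)$. The analogous bounds hold for $T(\tilde g)-T(\bar g)$. Also $\sum_t\sum_i\pi_t(\lambda_i)\lambda_i\le n$. So (3) and Lemma A.3 give, outside probability $4e^{-s}$,
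$$T(\bar g)-T(g)\le CL^2s,\qquad T(\tilde g)-T(\bar g)\le2n/m^2+CL^2s.$$

Next fix $h$, and condition on all colors and on the counts of the other color. This fixes $\hat g^h$ and leaves the counts of color $h$ independent Poisson. Let $D^h_t$ be the bracket of Lemma A.4 for $\tilde g_t$. By (15) and (8), $T^h(\hat g^h)-T^h(\tilde g)$ is a sum of conditionally independent terms bounded by $CL^2$, whose conditional second moments sum to at most $CL^2\sum_tD^h_t$. Outside probability $2e^{-s}$, (3) gives
$$T^h(\hat g^h)-T^h(\tilde g)\le\sum_t\Big[R^h_t(\hat g^h_t)-R^h_t(\tilde g_t)+\tfrac1{20}D^h_t\Big]+CL^2s.$$
On $\Omega_1$ the sum on the right is at most $7\sum_t\xi_t$.

Let $B'=\{i\in B:N_i\le m^2\}$. On $\Omega_0$, each $i\in B'$ belongs to $S_{N_i}$. Average over $h$ and use (5) and (13). On $\Omega_1$, outside an event of probability $8e^{-s}$,
$$\sum_{i\in B'}\ell(\lambda_i,\hat a_i)\le\sum_{i\in B'}\ell(\lambda_i,g_{N_i}(i))+CL^6n\rho_n+CL^2s.\tag{16}$$

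*The random normalization.* For $f\in\mathcal F$, let
$$\mathcal Z_f=\big\{f_t(i)e^{j/m}:\ t\le n,\ i\in[K],\ f_t(i)>0,\ j\in\mathbb Z,\ 0\le j\le m\log K\big\}.$$
Then $|\mathcal Z_f|\le e^L$. For each $f\in\mathcal F$ and $z\in\mathcal Z_f$, apply (16) to the projections of $nf_t/z$ onto $I_t$, with $s=2L+\log|\mathcal F|$. In the actual model, $\Omega_0$ and all these inequalities hold except with probability
$$e\sqrt n\,(2K+16m^2+24)\,e^{-L}\le\delta.$$

Work on this event, and take $f\in\mathcal F$ with finite loss. The sum $Z=\sum_if_{N_i}(i)$ lies between its largest term and $K$ times that term. So some $z\in\mathcal Z_f$ satisfies $0\le\log(Z/z)\le1/m$.

At most $|E|+n/m^2\le4n\rho_n$ symbols lie outside $B'$. By (2), Lemma A.1, (16) and $n\rho_n\ge1$,
$$n\,\mathrm{KL}(p^\star\|\hat p)\le\sum_i\ell(\lambda_i,\hat a_i)\le\sum_i\ell\big(\lambda_i,nf_{N_i}(i)/z\big)+CL^6n\rho_n+CL^2\log|\mathcal F|.$$
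By (2), the last sum is at most $n\,\mathrm{KL}(p^\star\|p^f)+n/m^2$. Now (5) completes the proof. ∎

For the upper bound in Theorem 4.2, take $\mathcal F=\{f\}$ and $\delta=1/n$. By (4), the failure event adds at most $CL/n\le CL\rho_n$ to the expected regret. Then take the infimum over $f$.

### A.5 The estimator competes with the hindsight oracle

*Proof of the upper bound in Theorem 4.4.* By (4) we may assume $d<n$. Put $k=\lceil(n/d)^{1/4}\rceil$. Define $I'_t$ and $\mathcal G'_t$ for $t\le k^2$ as in Step 2, with $([K],k)$ in place of $(B,m)$. The bounds (7) and Lemmas A.1 and A.3 hold for these objects with the same proofs.

Let $\mathcal F$ consist of the rules with $f_t\in\mathcal G'_t$ for $t\le k^2$ and $f_t\equiv t+1$ for $t>k^2$. By (7), $\log|\mathcal F|\le CdL^3k^2$.

Work on the event of Theorem 4.1 for this $\mathcal F$, which is contained in $\Omega_0$. Take any rule $f$ with finite loss, and rescale it so that $\sum_if_{N_i}(i)=n$. For $t\le k^2$, project $f_t$ onto $I'_t$ and apply Lemma A.3 with $\mu_i=\mathbf 1\{N_i=t\}$. For $t>k^2$, replace $f_t$ by $t+1$, which affects at most $n/k^2$ symbols. By (2) and the two lemmas, the resulting $f'\in\mathcal F$ satisfies
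$$n\,\mathrm{KL}(p^\star\|p^{f'})\le n\,\mathrm{KL}(p^\star\|p^f)+1+CL^2n/k^2.$$
The excess loss of $\hat p$ over $p^f$ is therefore at most $C(L^6\rho_n+L^5dk^2/n+L^2/k^2)$. By (1), this is at most $CL^6\sqrt{d/n}$. ∎

## B Proofs of the lower bounds

Here $\delta=1/n$, so $e^{-L}=n^{-20}K^{-10}$. We build problems in which the count and the expert model together reveal each probability to the oracle, while an estimator must still learn one bit per symbol.

### B.1 A cube of distributions

Let $Y\subset[K]$ have $v\ge1$ elements, and let $o\notin Y$. Let $a_i>0$ satisfy $\sum_{i\in Y}(a_i+1)^2\le n/16$. For $\theta\in\{0,1\}^Y$, define $p^\theta$ by
$$np^\theta_i=(a_i+\theta_i/4)^2\quad(i\in Y),$$
with all remaining mass on $o$. Thus $p^\theta_o\ge15/16$.

**Lemma B.1.** *Every estimator satisfies $\max_\theta\mathbb E_\theta\mathrm{KL}(p^\theta\|\tilde p)\ge v/(128n)$.*

*Proof.* We use Assouad's method. Changing $\theta_i$ moves $\sqrt{p_i^\theta}$ by $1/(4\sqrt n)$. It moves $\sqrt{p^\theta_o}$ by no more, since the same mass is transferred and $p^\theta_o$ is larger. The squared Hellinger distance between the two laws of the sample is thus at most $1/8$, and their total variation distance is at most $1/2$.

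The two mean squared errors for estimating $\sqrt{p_i^\theta}$ therefore sum to at least $\frac12\cdot\frac1{16n}\cdot\frac12$. Average over $\theta$, sum over $i$, and use $\mathrm{KL}(p\|q)\ge\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$. ∎

Below, $Y$ is a disjoint union of groups $Y_j$ with $j\ge1$, and $a_i=4j\sqrt L$ on $Y_j$. On $\Omega_0$, the counts of $Y_j$ lie in the window
$$\mathcal W_j=\{t:|\sqrt t-4j\sqrt L|<2\sqrt L\}.$$
These windows are disjoint and do not contain $0$.

### B.2 No estimator improves on the rate, for any model

*Proof of the lower bound in Theorem 4.2.* Suppose that integers $k,v\ge1$ satisfy
$$v\le\min\{V(k),K-1\},\qquad400vk^2L\le n.\tag{17}$$
Subsets of shattered sets are shattered. So there are disjoint, possibly empty, shattered sets $Y_1,\dots,Y_k$ of total size $v$. They define a cube as above, because $\sum(a_i+1)^2\le25vk^2L\le n/16$. On $\Omega_0$,
$$\sqrt{N_o}\ge(19k-1)\sqrt L\ge(4k+2)\sqrt L.$$

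Given $\theta$, choose $A_j\in\mathcal A$ with $A_j\cap Y_j=\{i\in Y_j:\theta_i=1\}$. Then
$$f_t(i)=\begin{cases}\big(4j\sqrt L+\frac14\mathbf 1_{A_j}(i)\big)^2,&t\in\mathcal W_j,\ j\le k,\\np^\theta_o,&\sqrt t\ge(4k+2)\sqrt L,\\1/(nK),&\text{otherwise}\end{cases}$$
is a rule. On $\Omega_0$, we have $f_{N_i}(i)=np^\theta_i$ on the support of $p^\theta$, and the other symbols receive total weight at most $1/n$. The loss is then at most $n^{-2}$.

The loss is always at most $2\log(nK)$, since the values of $f$ lie in $[1/(nK),n]$. In the actual model, $\Omega_0$ fails with probability at most $2eK\sqrt n\,e^{-L}$. So the risk of $f$ is at most $2/n^2$. Since $n\ge400L>512$, Lemma B.1 gives
$$\mathrm{Reg}_n(\mathcal A)\ge\frac v{256n}.$$

Let $k$ attain the maximum defining $\rho_n$, so that $V(k)\ge n\rho_n$ and $k^2\rho_n\le1$. If $n\rho_n\ge400L$, then $v=\lfloor n\rho_n/(400L)\rfloor$ satisfies (17). Otherwise use $k=v=1$, which satisfies (17) because $n\ge400L$. In both cases $v\ge n\rho_n/(800L)$. ∎

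### B.3 The hindsight oracle is harder to match

*Proof of the lower bound in Theorem 4.4.* Let $\mathcal A$ consist of $[K]$ and all sets of size less than $d$. Its VC dimension is $d$. Any nonnegative function on at most $d$ symbols extends to an admissible function, by giving all other symbols its minimum value.

Put $k=\lfloor(n/(1296dL))^{1/4}\rfloor\ge1$. Take groups $Y_j$ of size $dk$ for $k<j\le2k$. Then $v=dk^2<K$ and $\sum(a_i+1)^2\le81dk^4L\le n/16$. On $\Omega_0$, the count $N_o$ lies above all these windows, because $\sqrt n\ge36k\sqrt L$.

We use the standard bound $\pi_t(\lambda)\le\lambda^{-1/2}$. In the Poisson model, the expected number $\mu$ of symbols of $Y_j$ with count $t$ is at most $d/(4\sqrt L)\le d/e^2$. There are $d$ or more such symbols with probability at most $\mu^d/d!\le e^{-d}\le e^{-L}$.

Hence, in the actual model, outside probability $e\sqrt n\,(2K+(n+1)k)e^{-L}$, every symbol of the support is observed and each positive count is shared by at most $d$ symbols. On this event some rule reproduces $p^\theta$ exactly. Otherwise the constant rule has loss at most $\log K$. The hindsight oracle thus has risk at most $n^{-2}$, and Lemma B.1 gives
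$$\overline{\mathrm{Reg}}_n(\mathcal A)\ge\frac{dk^2}{256n}\ge c\sqrt{\frac d{nL}}.\qquad∎$$

## C Computation and comparison with barycenters

*Proof of Proposition 4.3.* The shattered sets are the antichains. A largest antichain is found by bipartite matching, after equivalent symbols are identified. This handles Step 1.

Both objectives in Step 4 have the form $\sum_iF_i(g(i))$. Let $z_1<\dots<z_{M_t}$ be the grid points of $I_t$, and encode $g$ by the set $\{(i,l):l\ge2,\ g(i)\ge z_l\}$. The members of $\mathcal G_t$ correspond exactly to the sets closed under increasing $i$ in the preorder and decreasing $l$ down to $2$.

Give $(i,l)$ the weight $F_i(z_l)-F_i(z_{l-1})$. Up to a constant, the objective is the weight of the encoding set. A closed set of minimum weight is found by one minimum cut, for weights of either sign [19]. There are $O(n)$ such problems, each with $O(KmL)$ vertices. ∎

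*Proof of Corollary 4.5.* The barycenter with weight $\alpha$ is produced by the rule $f_t(i)=\alpha p_i^{\rm expert}+(1-\alpha)t/n$. Put $\alpha'=(\lfloor n\alpha\rfloor+1)/(n+2)$. Then $\alpha'\ge\frac n{n+2}\alpha$ and $1-\alpha'\ge\frac n{n+2}(1-\alpha)$. Replacing $\alpha$ by $\alpha'$ therefore adds at most $2/n$ to the loss. Apply Theorem 4.1 to the $n+1$ values of $\alpha'$ and use (1).

For the second claim, take $K=2n^2$ and a set $A$ of $n^2$ symbols. Let $p^{\rm expert}_i$ equal $(1+1/n)/K$ on $A$ and $(1-1/n)/K$ elsewhere. Let $p^\star$ spread half its mass uniformly on $A$, and half uniformly on $b=\lfloor n/\log^2n\rfloor$ symbols outside $A$.

With probability tending to one, these $b$ symbols are exactly those with count at least $\frac14\log^2n$. Consider the rule equal to $\mathbf 1_A/(2n^2)$ below that count and to $1/(2b)$ from that count on. It then has zero loss, and Theorem 4.1 gives the claimed bound for $\hat p$.

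On the same event, the unobserved parts of $A$ and of its complement have true masses $1/2-o(1)$ and $0$. A barycenter gives each of them mass $\alpha/2+o(1)$, uniformly in $\alpha$. Its total variation error is thus at least $1/4-o(1)$, and Pinsker's inequality completes the proof. ∎

## References

[1] R. Besson, E. Le Pennec, S. Allassonnière. Learning from both experts and data. arXiv:1910.09043, 2019.

[2] H. Balasundaram, A. Thangaraj. Distribution estimation with side information. arXiv:2601.08535, 2026.

[3] K. Church, W. Gale. A comparison of the enhanced Good–Turing and deleted estimation methods for estimating probabilities of English bigrams. *Computer Speech and Language*, 1991.

[4] M. Falahatgar, M. Ohannessian, A. Orlitsky, V. Pichapati. Towards competitive N-gram smoothing. AISTATS, 2020.

[5] A. Orlitsky, A. T. Suresh. Competitive distribution estimation: why is Good–Turing good. NeurIPS, 2015.

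[6] J. Acharya, A. Jafarpour, A. Orlitsky, A. T. Suresh. Optimal probability estimation with applications to prediction and classification. COLT, 2013.

[7] Y. Han, J. Niles-Weed, Y. Shen, Y. Wu. Besting Good–Turing: optimality of non-parametric maximum likelihood for distribution estimation. arXiv:2509.07355, 2025.

[8] H. M. Hudson. A natural identity for exponential families with applications in multiparameter estimation. *Annals of Statistics*, 1978.

[9] S. Jana, Y. Polyanskiy, A. Teh, Y. Wu. Empirical Bayes via ERM and Rademacher complexities: the Poisson model. COLT, 2023.

[10] X. Brick, Y. Han, U. Martínez León, Y. Shen. Poisson empirical Bayes via Stein's unbiased risk estimation. arXiv:2612.48985, 2026.

[11] J. Yi, L. You. The price of similarity in Good–Turing estimation. arXiv:2611.38912, 2026.

[12] C.-H. Zhang. Empirical Bayes and compound estimation of normal means. *Statistica Sinica*, 1997.

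[13] N. Ignatiadis, S. Wager. Covariate-powered empirical Bayes estimation. NeurIPS, 2019.

[14] J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. NeurIPS, 2007.

[15] D. Dai, P. Rigollet, T. Zhang. Deviation optimal learning using greedy Q-aggregation. *Annals of Statistics*, 2012.

[16] Q. Han, T. Wang, S. Chatterjee, R. Samworth. Isotonic regression in general dimensions. *Annals of Statistics*, 2019.

[17] C. Greene, D. Kleitman. The structure of Sperner k-families. *Journal of Combinatorial Theory A*, 1976.

[18] C. Greene. An extension of Schensted's theorem. *Advances in Mathematics*, 1974.

[19] J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. *Management Science*, 1976.
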